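# Constant-Factor Approximations for Speculative Scheduling of Programs with Branches

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider scheduling a program with branches and loops on $m$ identical machines to minimize its expected running time. Instructions have precedence constraints and delays, and may be executed speculatively. The branches follow a given Markov chain and are resolved in program order. Weighted completion time captures this problem when the program is a single path with side exits. We give what appear to be the first constant-factor approximations for arbitrary control-flow graphs. The expected ratio is $4+\epsilon$ for unit processing times and $6.3$ for arbitrary ones, measured against schedules that may use the entire history of the run. The algorithm attaches to each block a fixed list of jobs to speculate on. Its expected running time is polynomial in the size of the program, $m$, $1/\epsilon$, the numerical values of the processing times and delays, and the largest expected number of blocks from a block to an exit. For trees, and for explicitly listed runs with arbitrary probabilities, we obtain a deterministic polynomial-time $3.15$-approximation. We also show that the order of the branches is essential: if outcomes of speculative branches may be inspected out of order, then approximation within any constant is $\mathcal{NP}$-hard.

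## 1 Introduction

We give approximation algorithms for *speculative scheduling* of programs with branches. A program is a directed graph of blocks. Each block is a list of instructions, and the last of these is a test that selects the next block according to known probabilities. There are $m$ identical machines. While a test is pending, a machine may work on an instruction from a block that has not been reached and may never be. The objective is to minimize the expected time to finish the run.

This is the problem of profile-driven instruction scheduling, which Chekuri, Motwani, Natarajan and Stein [4] give as a motivation for their work on average completion time. For a *superblock* [12], a single path with side exits, the expected running time is a weighted completion time whose weights are the exit probabilities [3]. Their conversion algorithm Delay List then gives a constant ratio. Once both sides of a branch contain work, however, the set of required jobs is random and is revealed by the schedule itself. The objective is no longer a weighted completion time of one fixed schedule.

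Compilers handle general control flow with heuristics such as trace scheduling [6] and treegion scheduling [11], or with exact methods of exponential worst-case running time (see the survey [2]). The closest guarantee that we know of is due to Gasperoni and Schwiegelshohn [7]. They analyze a list scheduler for acyclic programs with unit-time operations, in a related but not identical machine model. Their ratio grows logarithmically with $m$ and is nearly tight for that scheduler. For loops with branches, code that is optimal on every run need not exist [17]. Work on conditional DAGs [14] addresses a different question, the worst-case makespan without speculation.

The analysis in [4] rests on two lower bounds, the load and the critical path. With branches these bounds can be too small by a factor of $\Omega(\sqrt m)$, since they ignore the cost of not knowing the run. We therefore compare directly with an optimal schedule. The new tool is a charging scheme that runs *backwards* along the run, so that the charges made at a block depend only on the future. The decisions of any schedule depend only on the past, and the Markov property makes the two independent.

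We now describe the results in more detail. Throughout, $\gamma\approx 3.146$ is the root greater than 1 of $\gamma-\ln\gamma=2$.

**General Control-Flow Graphs.** A *table* lists, for every block, jobs that may be started speculatively once that block is reached. A greedy scheduler does the rest. Suppose that branches are Markovian and are resolved in program order. We show that for unit processing times and arbitrary delays, which model pipelined machines, every schedule is matched within a factor of 4 by some finite table (Theorem 1). This holds even when the program has loops and the schedule uses unbounded memory.

Our main result is that a table with expected ratio $4+\epsilon$ can be found by sampling (Theorem 2). For arbitrary processing times the ratio is $2\gamma+\epsilon$, where $2\gamma<6.3$. In that case our schedule is non-preemptive, and the ratio holds against the preemptive optimum. The expected running time is polynomial in the input size, $m$, $1/\epsilon$, and two parameters: the sequential time $B$ of the longest block, and the largest expected number $H$ of blocks from a block to an exit. In an acyclic program $H$ is at most the number of blocks.

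The algorithm keeps an account for each pair of a block and a job. It credits the delay caused by not speculating on the job, debits the work wasted by speculating on it, and speculates when the balance covers the job. Paying for a job with accumulated idle time is the idea behind Delay List [4], and the accounts also resemble the vertex cover algorithm of Bar-Yehuda and Even [1]. Sampling is standard in stochastic optimization [10, 20], but the general multi-stage algorithm of [20] is polynomial only for a fixed number of stages. Here every branch is a stage.

**Trees and Path Profiles.** When the control-flow graph is a tree we obtain a deterministic polynomial-time $\gamma$-approximation for arbitrary processing times and delays (Theorem 3). This covers any distribution given as an explicit list of runs, so the branches may be correlated. For superblocks it improves on the ratios that follow from published algorithms for weighted completion time, namely $3.387+\epsilon$ without delays [13] and 4 with delays [4, 15]. The rounding uses random $\alpha$-points [16, 4, 8], in a manner similar to Skutella's rounding for time-cost tradeoffs [18].

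**Negative Results.** A natural rule, underlying disjoint eager execution [21], is to run the jobs most likely to be needed. Its ratio in our model is $\Omega(\sqrt m)$ (Theorem 4). We also consider letting the scheduler act on the outcome of a test before the earlier tests are resolved. Approximating the optimum within any constant then becomes $\mathcal{NP}$-hard, even for acyclic programs with unit processing times (Theorem 5).

As is usual in machine scheduling, we count only time on the machines. Storage for results is unlimited, and the scheduler's own decisions take no time.

## 2 Scheduling Programs with Branches

### 2.1 The model

A *program* is a finite directed graph whose vertices are *blocks*. The start block $v_0$ is empty, and has one successor and no predecessor. Blocks without successors are *exits*. A block is a list of instructions $r\leftarrow f(r_1,\dots,r_i)$ on registers, with $i\ge0$. In each block other than $v_0$ and the exits, the last instruction is its *test*.

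An operation $f$ has an integer processing time at least 1, and a non-negative integer delay for each operand. It is either *safe* or *unsafe*; only safe operations may be speculated on. The same operation may appear in many instructions.

The arcs carry positive transition probabilities, and every block is reachable from $v_0$. A *run* $\pi=(v_0,v_1,\dots,v_N)$ is a trajectory of this Markov chain from $v_0$ to an exit. Its prefixes $h_k=(v_0,\dots,v_k)$ are *histories*. A walk from a block $v$ to an exit is a *continuation* of $v$.

Let $H<\infty$ be the maximum over $v$ of the expected number of blocks in a continuation of $v$. Let $B\geq 1$ be the maximum over blocks of the sum, over their instructions, of the processing time and the largest operand delay.

To define the jobs, execute the run symbolically. Every register initially holds its own symbol. An instruction that applies $f$ to the register contents $o=(o_1,\dots,o_i)$ creates the *job* $(f,o,n)$ and stores it in its target register. Here $n-1$ is the number of earlier applications of $f$ to $o$ on the run. Jobs on different runs are the same if these triples are the same. Thus work done beyond a branch serves every run that needs the same computation, and is useless on a run where the operands differ.

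Let $J(h)$ be the set of jobs created by $h$. Let $p(j)$ be the processing time of job $j$, and let $P(\pi)=\sum_{j\in J(\pi)}p(j)$. A job can start only when each operand that is a job has completed and the corresponding delay has elapsed.

**Definition 1** *For a schedule on the run $\pi$, let $t_0=0$. For $0<k<N$, let $t_k$ be the larger of $t_{k-1}$ and the completion time of the test of $v_k$. The running time $T=t_N$ is the larger of $t_{N-1}$ and the last completion time in $J(\pi)$. Block $v_k$ becomes* current *at time $t_{k-1}$, and only then does the scheduler learn its identity.*

So $t_k$, and all processing before $t_k$, depend only on $h_k$ and on the scheduler's random bits. Subject to this and to the precedence constraints, a schedule may process a safe job of any run at any time. It may process an unsafe job once a block that creates it has become current. Jobs that are unfinished at time $T$ are abandoned.

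We write $C(S)=E[T]$ for the cost of a schedule $S$. Let $\mathrm{OPT}$ be the infimum of $C(S)$ over non-preemptive schedules with integer start times. Let $\mathrm{OPT}^P\le\mathrm{OPT}$ be the infimum over preemptive schedules, which may interrupt, move or drop a job at any time.

### 2.2 Naming future jobs

A table must refer to future jobs without knowing the history. Given a continuation of $v$, execute its blocks after $v$ as a program on their own, with fresh symbols in the registers. We call the resulting jobs *names* at $v$. Let $\Xi_v$ be the set of all names at $v$, over all continuations. It may be infinite.

For a history $h$ ending in $v$, define $\varphi_h$ recursively. It maps the symbol of a register to the content of that register after $h$. It maps a name $(f,o,n)$ to $(f,\varphi_h(o),n+n')$, where $n'$ is the number of times that $h$ applies $f$ to $\varphi_h(o)$. On a fixed run we abbreviate $\varphi_{h_k}$ to $\varphi_k$.

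**Lemma 1** *The map $\varphi_h$ is injective, and its values on $\Xi_v$ lie outside $J(h)$. On any continuation, it maps the name created by an instruction to the job created by that instruction when the continuation follows $h$. Moreover, $(v_k,\dots,v_N)$ alone determines*

1. *the precedence constraints and delays among the jobs created after $v_k$;*
2. *whether $\varphi_k(\xi)\in J(\pi)$, for $\xi\in\Xi_{v_k}$;*
3. *whether $\varphi_k(\xi)=\varphi_l(\xi')$, for $k<l<N$, $\xi\in\Xi_{v_k}$ and $\xi'\in\Xi_{v_l}$.*

**Proof:** Each instruction creates a new job and writes it to one register, so different registers have different contents after $h$. The image of a name has a counter larger than any that $h$ uses with the same operation and operands. It therefore lies outside $J(h)$ and differs from the image of every symbol. Injectivity follows by induction on the depth of a name.

Now execute a continuation both on its own and after $h$. By induction, the register contents correspond under $\varphi_h$. By injectivity, the continuation applies $f$ to $o$ in the first execution exactly when it applies $f$ to $\varphi_h(o)$ in the second. This proves the second sentence of the lemma, and items 1 and 2.

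For item 3, take an instruction that creates $\xi'$ on some continuation of $v_l$, and prefix that continuation with $v_k,\dots,v_{l-1}$. The same instruction now creates a name $\xi''$ at $v_k$, and $\varphi_k(\xi'')=\varphi_l(\xi')$. The name $\xi''$ does not depend on the blocks before $v_k$, and by injectivity the question is whether $\xi=\xi''$. □

### 2.3 List scheduling from a table

**Definition 2** *A* table *$X$ assigns to each non-exit block $v$ a finite set $X_v\subseteq\Xi_v$ of safe names, with $X_{v_0}=\emptyset$.*

The algorithm Table List works as follows. When $v_k$ becomes current, it *enables* the jobs created by $v_k$ and, if $k<N$, the jobs in $\varphi_k(X_{v_k})$. Whenever a machine is free and an enabled, unstarted job has all its operands available, it starts such a job and runs it without interruption. Ties are broken by any fixed rule. Let $C(X)$ be the cost of this schedule.

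Fix a run. A *chain* is a sequence of jobs in $J(\pi)$, each an operand of the next. Its length is the sum of its processing times and the delays between its jobs. For $u<N$, let $\lambda(j,u)$ be the length of a longest chain from $j$ to the test of $v_u$, if there is such a chain. Let $\lambda(j,N)$ be the length of a longest chain starting at $j$.

**Definition 3** *A* demand *at position $k$ is a pair $(\xi,u)$ such that $j=\varphi_k(\xi)$ is in $J(\pi)$ and $\lambda(j,u)$ is defined. Its length is $\lambda(j,u)$. Note that $u>k$. Given $X$, set $D_N=0$ and*
$$D_k=\max\Big\{D_{k+1},\ \max\big\{\lambda(\varphi_k(\xi),u)+D_u:\ (\xi,u)\text{ is a demand at }k,\ \xi\notin X_{v_k}\big\}\Big\}.$$

The next lemma adapts Graham's argument [9].

**Lemma 2** *On every run, Table List has $T\le D_0+W/m$, where $W$ is the total processing time of the jobs that it enables.*

**Proof:** Let $I(t)$ be the amount of time before $t$ during which some machine is idle. All machines are busy for at most $W/m$ time, so it suffices to show that $I(t_u)\le D_0-D_u$. We use induction on $u$. The claim is clear if $u=0$ or $t_u=t_{u-1}$.

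Otherwise $t_u$ is the completion time of the test of $v_u$ or, if $u=N$, of some job in $J(\pi)$. A job is *ready* once it is enabled and its operands are available. Starting from the job that completes at $t_u$, move repeatedly to the operand that became available last. Stop at a job $j$ that became ready at the moment it was enabled.

Say that $j$ was first enabled when $v_{k+1}$ became current, at time $t_k$. Then $j$ is created after $v_k$, and its name $\xi$ at $v_k$ is not in $X_{v_k}$. So $(\xi,u)$ is one of the demands in the definition of $D_k$.

At each moment between $t_k$ and $t_u$, a job of the chain is running, or one of its delays is elapsing, or one of its jobs is ready and waiting. In the last case all machines are busy. Hence
$$I(t_u)\le I(t_k)+\lambda(j,u)\le D_0-D_k+\lambda(j,u)\le D_0-D_u.\qquad\square$$

## 3 A General Speculation Algorithm

### 3.1 The charging scheme

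Fix a table $X$ and a run $\pi$. At each position $k<N$ we define a credit $c_k(\xi)$ and a debit $d_k(\xi)$ for every $\xi\in\Xi_{v_k}$. They are zero except in the following two cases.

1. Suppose that $\delta_k=D_k-D_{k+1}$ is positive. Let $(\xi_k,u_k)$ be a demand attaining $D_k$, with ties broken by the order in which the jobs are created and then by $u$. Set $c_k(\xi_k)=\delta_k$.
2. Suppose that $\xi\in X_{v_k}$, and that the job $\varphi_k(\xi)$ is neither in $J(\pi)$ nor in $\varphi_l(X_{v_l})$ for any $l$ with $k<l<N$. Set $d_k(\xi)=p(\xi)/m$.

Thus a wasted job is debited to the *last* table entry that enables it. Names in the table are never credited, and names outside it are never debited.

**Lemma 3** *The functions $c_k$ and $d_k$ depend only on $X$ and the continuation $(v_k,\dots,v_N)$. The running time of Table List satisfies*
$$T\le \frac{P(\pi)}m+\sum_{k<N}\sum_\xi\big(c_k(\xi)+d_k(\xi)\big).$$

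**Proof:** The first claim follows from Lemma 1. The credits sum to $D_0$. Each enabled job outside $J(\pi)$ is debited exactly once, so the debits sum to $(W-P(\pi))/m$. Now apply Lemma 2. □

### 3.2 Comparing with an arbitrary schedule

Let $S$ be any schedule of finite cost. In this subsection $t_k$ and $T$ refer to $S$, while the charges still refer to $X$. Let $y_k(\xi)$ be the fraction of the job $\varphi_k(\xi)$ that $S$ has processed by time $t_k$. It is zero if $k=0$ or $\xi$ is unsafe.

**Fact 1** *Every demand $(\xi,u)$ at $k$ satisfies $t_u-t_k\ge(1-y_k(\xi))\,\lambda(\varphi_k(\xi),u)$.*

**Proof:** This is clear if $y_k(\xi)=1$. Otherwise the rest of the first job of the chain, and all of the remaining chain, lie between $t_k$ and $t_u$. □

We treat two cases together. Let $\beta=1-1/\gamma$.

- In the *unit case*, all processing times are 1, and $S$ is non-preemptive with integer start times. Put $z_k(\xi)=y_k(\xi)\in\{0,1\}$ and $a=b=1$.
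- In the *general case*, $S$ may be preemptive. Put $z_k(\xi)=\min\{1,y_k(\xi)/\beta\}$, $a=(\ln\gamma)/\beta$ and $b=1/\beta$.

In the general case $a+b=\gamma$, because $1+\ln\gamma=\gamma-1$. In both cases $1\le b<1.47$ and $z_k\le b\,y_k$.

**Lemma 4** *On every run,*
$$\sum_{k<N}\sum_\xi c_k(\xi)\big(1-z_k(\xi)\big)\le aT
\qquad\text{and}\qquad
\sum_{k<N}\sum_\xi d_k(\xi)z_k(\xi)\le b\Big(T-\frac{P(\pi)}m\Big).$$

**Proof:** Fix $\alpha\in(0,1)$. Call a position $k$ *late* if $\delta_k>0$ and $y_k(\xi_k)<\alpha$. For a late position, Fact 1 gives
$$\delta_k+\delta_{k+1}+\dots+\delta_{u_k-1}=D_k-D_{u_k}=\lambda(\varphi_k(\xi_k),u_k)\le\frac{t_{u_k}-t_k}{1-\alpha}.$$
Apply this to the first late position $k$, then to the first late position that is at least $u_k$, and so on. The ranges $[k,u_k)$ so chosen are disjoint and cover all late positions. Therefore
$$\sum_{k\text{ late}}\delta_k\le \frac{T}{1-\alpha}.$$
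In the unit case, let $\alpha$ tend to 0. In the general case, choose $\alpha$ uniformly from $(0,\beta]$. Then $\Pr[y_k(\xi)<\alpha]=1-z_k(\xi)$ and $E[1/(1-\alpha)]=a$. This proves the first inequality.

The debited jobs are distinct and lie outside $J(\pi)$. So $S$ spends at most $mT-P(\pi)$ units of processing on them, which gives $\sum_{k,\xi} d_k(\xi)y_k(\xi)\le T-P(\pi)/m$. The second inequality follows. □

We now average over the past. For a non-exit block $v$, let $f_v=\sum_k\Pr[v_k=v]$ be the expected number of visits to $v$, and define
$$x_v(\xi)=\frac1{f_v}\sum_k E\big[z_k(\xi)\,\mathbf 1_{v_k=v}\big]\in[0,1].$$
These numbers depend on $S$ but not on $X$. Let $\bar c_v(\xi)$ and $\bar d_v(\xi)$ be the expected credit and debit of $\xi$ at the first position of a random continuation of $v$. These depend on $X$ but not on $S$.

**Lemma 5** *For every table $X$,*
$$C(X)\le 2(a+b)\,C(S)+\sum_v f_v\sum_\xi\big(2x_v(\xi)-1\big)\big(\bar c_v(\xi)-\bar d_v(\xi)\big).\tag{1}$$
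*Furthermore,*
$$\sum_vf_v\sum_\xi x_v(\xi)\le b\,mH\,C(S).\tag{2}$$

**Proof:** The function $z_k$ depends only on $h_k$ and the random bits of $S$. By Lemma 3, $c_k$ and $d_k$ depend only on the continuation from position $k$. Given that $v_k=v$, they are therefore independent of $z_k$, and their means are $\bar c_v$ and $\bar d_v$. Taking expectations in Lemma 4 and adding the two inequalities, we get
$$\sum_vf_v\sum_\xi\Big((1-x_v(\xi))\,\bar c_v(\xi)+x_v(\xi)\,\bar d_v(\xi)\Big)\le(a+b)\,C(S)-\frac{b\,E[P(\pi)]}m.$$
Taking expectations in Lemma 3, we get
$$C(X)\le \frac{E[P(\pi)]}m+\sum_vf_v\sum_\xi\big(\bar c_v(\xi)+\bar d_v(\xi)\big).$$
Inequality (1) follows from these two bounds, from $2b\geq1$, and from the identity
$$c+d=2\big((1-x)c+xd\big)+(2x-1)(c-d).$$
All sums converge absolutely, since $f_v\le H$, $\sum_\xi\bar c_v(\xi)\le BH$, and $X$ is finite.

For (2), recall that $\varphi_k$ is injective and processing times are at least 1. Hence $\sum_\xi z_k(\xi)\le b\,m\,t_k$, and the left side of (2) is at most $bm\,E[\sum_{k<N}t_k]$. Now
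$$\sum_{k<N}t_k=\sum_{i=1}^N(t_i-t_{i-1})(N-i).$$
The factor $t_i-t_{i-1}$ is determined by $h_i$ and the random bits of $S$. Given these, $N-i$ has expectation at most $H$. So $E[\sum_{k<N}t_k]\le H\,C(S)$. □

It follows that a schedule can be replaced by its majority decision at each block.

**Theorem 1** *For every schedule $S$ of finite cost, possibly preemptive, there is a table $X$ with $C(X)\le2\gamma\,C(S)$. If all processing times are 1 and $S$ is non-preemptive with integer start times, there is a table with $C(X)\le4\,C(S)$.*

**Proof:** Let $X_v=\{\xi:x_v(\xi)>1/2\}$. This set is finite by (2), contains only safe names, and is empty for $v=v_0$. If $\xi\in X_v$ then $\bar c_v(\xi)=0$, and otherwise $\bar d_v(\xi)=0$. Hence no term of the sum in (1) is positive. □

### 3.3 Finding the table

The proof of Theorem 1 requires knowing $S$. The following algorithm, which we call Account, does not. It keeps a balance $A_v(\xi)$, initially zero, for each non-exit block $v$ and name $\xi\in\Xi_v$. Only nonzero balances are stored. Let $R=\lceil5(mBH^2/\epsilon)^2\rceil$. In round $r=1,\dots,R$ it does the following.

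1. Form the table $X^r$. For $v\ne v_0$, the set $X^r_v$ consists of the safe names with $A_v(\xi)\ge p(\xi)/m$.
2. For each non-exit block $v$, draw a fresh random continuation $\sigma_v^r$ of $v$. Compute the charges of $X^r$ at the first position of $\sigma^r_v$. Add the credit to $A_v$, and subtract the debits from it.

The output is $X^r$ for a uniformly random $r\in\{1,\dots,R\}$.

**Theorem 2** *Suppose that branches follow a Markov chain and are resolved in program order. For any $\epsilon>0$, Account outputs a table $X$ with*
$$E[C(X)]\le(2\gamma+\epsilon)\,\mathrm{OPT}^P.$$
*If all processing times are 1, then $E[C(X)]\le(4+\epsilon)\,\mathrm{OPT}$. The expected running time is polynomial in the size of the program, $m$, $B$, $H$ and $1/\epsilon$.*

**Proof:** Fix a schedule $S$ of finite cost, and let $x$, $a$ and $b$ be as in Section 3.2. We first bound the balances.

A name is debited only when its balance is at least $p(\xi)/m$, and at most once per round. So no balance is ever negative. If $x_v(\xi)>0$, then $\xi$ is safe and $v\neq v_0$. Such a name is credited only when its balance is below $p(\xi)/m\le B$. The credit is at most the length of a demand, which is at most $B(|\sigma^r_v|-1)$. Its balance therefore never exceeds $B\max_r|\sigma_v^r|$.

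For a continuation $\sigma$, the quantity $|\sigma|(|\sigma|+1)/2$ is the sum, over its positions, of the number of blocks from that position on. The Markov property gives $E[|\sigma|^2]\le2H^2$, and so
$$E\big[\max_r|\sigma^r_v|\big]\le\Big(\sum_rE\big[|\sigma^r_v|^2\big]\Big)^{1/2}\le H\sqrt{2R}.$$
Since $2x-1\le x$ on $[0,1]$, the final balances satisfy
$$\big(2x_v(\xi)-1\big)E[A_v(\xi)]\le x_v(\xi)\,BH\sqrt{2R}\tag{3}$$
for every $v$ and $\xi$.

Given the earlier rounds, the expected change of $A_v(\xi)$ in round $r$ is $\bar c_v(\xi)-\bar d_v(\xi)$, evaluated for the table $X^r$. The numbers $x_v(\xi)$ are the same in every round. So when we sum (1) over the rounds and take expectations, the changes add up to the final balances. Using (3) and then (2),
$$\begin{aligned}
\frac1R\sum_rE[C(X^r)]&\le2(a+b)\,C(S)+\frac1R\sum_vf_v\sum_\xi\big(2x_v(\xi)-1\big)E[A_v(\xi)]\\
&\le\Big(2(a+b)+\frac{\sqrt2\,b\,mBH^2}{\sqrt R}\Big)C(S)\\
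&\le\big(2(a+b)+\epsilon\big)\,C(S).
\end{aligned}$$
Taking the infimum over $S$ proves both ratios.

For the running time, note that $H$ is obtained by solving a linear system. Each round credits at most one name per block, so each block has at most $R$ stored names. A name drawn from $\sigma$ is stored as a DAG with $O(B|\sigma|)$ job nodes. Credits require longest path computations, and debits require substituting into and comparing such DAGs. The total time is polynomial in the input size, $B$, $R$ and the lengths of the samples. The argument for the second moment also gives $E[|\sigma|^i]\le i!\,H^i$ for every $i$, so the expected time is polynomial. □

**Remark 1** *Operations may be repeated, so a block can be split into copies without changing the jobs. Theorem 2 therefore also applies when the branch probabilities depend on the state of a finite automaton that reads the history, for example on the last few branches. We apply it to the product of the program and the automaton.*

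## 4 Applying Tables to Trees and Path Profiles

Suppose now that the program is a tree directed away from $v_0$. A *path profile*, that is, an explicit list of runs with arbitrary probabilities, reduces to this case by merging common prefixes of the runs.

In a tree every block has one history. We can therefore identify names with jobs, and there are no more jobs than instructions. This lets us replace sampling by a linear program. For an exit $e$, let $\pi_e$ be the run that ends in $e$.

The variables are a time $t_v$ for each block $v$, a fraction $y_{v,j}\in[0,1]$ for each job $j$ created by a proper descendant of $v$, and a fraction $w_{e,j}\in[0,1]$ for each exit $e$ and job $j$. We minimize $\sum_e\Pr[\pi_e]\,t_e$ subject to the following constraints, imposed for every run $\pi_e=(v_0,\dots,v_N)$:
$$\begin{aligned}
&0=t_{v_0}\le t_{v_1}\le\dots\le t_{v_N},\\
&t_{v_u}-t_{v_k}\ge(1-y_{v_k,j})\,\lambda(j,u)&&\text{for each demand }(j,u)\text{ at }k,\\
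&y_{v_k,j}=0&&\text{if }k=0\text{ or }j\text{ is unsafe},\\
&w_{e,j}\ge y_{v_k,j}&&\text{whenever }y_{v_k,j}\text{ is defined},\\
&w_{e,j}=1&&\text{for }j\in J(\pi_e),\\
&\textstyle\sum_jp(j)\,w_{e,j}\le m\,t_e.
\end{aligned}$$

**Lemma 6** *The value of this linear program is at most $\mathrm{OPT}^P$.*

**Proof:** Given a schedule, let $t_{v_k}$ be its time $t_k$, and let $y_{v_k,j}$ be the fraction of $j$ processed by then. Both depend only on $h_k$, and hence only on the block $v_k$. Let $w_{e,j}$ be the fraction of $j$ processed on the run $\pi_e$. The second constraint is Fact 1, and the others are immediate. For a randomized schedule, take expectations. □

**Theorem 3** *For trees and for path profiles, with arbitrary processing times and delays and with branches resolved in program order, there is a deterministic polynomial-time algorithm that computes a non-preemptive schedule of cost at most $\gamma\,\mathrm{OPT}^P$.*

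**Proof:** Solve the linear program. For $\alpha\in(0,\beta]$, define a table by $X_v=\{j:y_{v,j}\ge\alpha\}$, and consider a run $\pi_e$.

A demand $(j,u)$ at $k$ with $j\notin X_{v_k}$ has length at most $(t_{v_u}-t_{v_k})/(1-\alpha)$. Backward induction gives $D_k\le(t_e-t_{v_k})/(1-\alpha)$, and in particular $D_0\le t_e/(1-\alpha)$. Every enabled job has $w_{e,j}\ge\alpha$. If $\alpha$ is uniform in $(0,\beta]$, then
$$E\Big[D_0+\frac Wm\Big]\le\frac{\ln\gamma}\beta\,t_e+\frac1{\beta m}\sum_jp(j)\,w_{e,j}\le\gamma\,t_e.$$
By Lemmas 2 and 6, some $\alpha$ yields cost at most $\gamma\,\mathrm{OPT}^P$. There are polynomially many distinct tables. We simulate Table List for each of them on every run, and keep the best. The simulation also writes out the schedule explicitly. □

**Corollary 1** *There is a polynomial-time $\gamma$-approximation algorithm for weighted completion time on identical machines with precedence constraints and delays, provided that the jobs of positive weight form a chain.*

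**Proof:** Let the chain be $j_1\prec\dots\prec j_q$, with weights that sum to 1. Give each job its own safe operation and register. Block $k$ consists of the predecessors of $j_k$ that are not in earlier blocks, in topological order, followed by $j_k$ as its test. It leads to an empty exit or, if $k<q$, to block $k+1$. Choose the probabilities so that the $k$th exit is reached with probability equal to the weight of $j_k$.

A schedule of this program is determined by its behavior on the longest run, and its cost is the weighted completion time. Jobs that appear in no block have weight zero and can be run at the end. □

## 5 Negative Results

We first show that the two simplest approaches fail. A schedule is *most-likely-first* if it never starts a job while leaving idle an available job that is more likely to be needed, given the current history.

**Theorem 4** *For infinitely many $m$, there are acyclic programs with unit processing times on which*

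1. *every most-likely-first schedule, and every schedule that does not speculate, has cost $\Omega(\sqrt m)\,\mathrm{OPT}$;*
2. *a scheduler that is told the run in advance finishes in time $O(\mathrm{OPT}/\sqrt m)$.*

**Proof:** Let $m=q^2$ with $q$ even. All instructions have distinct operations, and the tests are the only unsafe ones. A *switch* is a block consisting of a test without operands, with equally likely successors called *arms*. Both programs begin with $q$ stages in series, each a switch and its arms. Each of these arms has one instruction without operands, and a test that reads it with delay $q$.

1. Give each stage $q$ arms. End with a switch to $q/2$ exits, each holding $2q^3$ instructions without operands. One schedule runs all $q^2$ arm instructions in the first step, waits $q$ steps, and then follows the run. So $\mathrm{OPT}\le5q+2$.

   Until its switch is resolved, an arm instruction is needed with probability $1/q$, and each of the $q^4$ exit instructions with probability $2/q$. In each of the first $q^2$ steps, at least $m$ exit instructions are still unstarted. So a most-likely-first schedule does not speculate on an arm in that period. Either the run outlasts the period or every stage takes at least $q$ steps, and in both cases $T\ge q^2$. The same bound holds without speculation.

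2. Give each stage $2q^4$ arms, and end with an empty exit. If the run is known, $3q+1$ steps suffice. Otherwise, suppose that a switch is resolved by time $q^2$. At most $q^4$ jobs have been started, so with conditional probability at least $1/2$ the stage takes $q$ more steps. Hence $E[T]\ge(q^2/2)\Pr[T\le q^2]$. Also $E[T]\ge q^2\Pr[T>q^2]$, and therefore $\mathrm{OPT}\ge q^2/3$. □

We next drop the requirement that branches be resolved in order. Consider acyclic programs in which every safe test has its own operation, and creates the same job on every run through its block. Each block draws its successor independently in advance. In the *out-of-order model*, the scheduler learns this successor as soon as the test of the block completes, whether or not the block has become current. Everything else is unchanged.

We use the following consequence of the theorem of Dinur, Guruswami, Khot and Regev [5]. For every integer $c\geq2$ there is a $q\geq3$ such that, given a $q$-uniform hypergraph and an integer $\tau\ge1$, it is $\mathcal{NP}$-hard to distinguish whether some vertex cover has size at most $\tau$ or every vertex cover has size at least $c\tau$.

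**Theorem 5** *In the out-of-order model, it is $\mathcal{NP}$-hard to approximate $\mathrm{OPT}$ within any constant factor. This holds for acyclic programs with unit processing times, with $m$ and the delays written in unary.*

**Proof:** Let the hypergraph have $n$ vertices and edge set $\mathcal E$. We may assume that $c\tau\le n$. Set
$$g=4n(|\mathcal E|+2n),\qquad m=(|\mathcal E|+2n)\,g^{q-1},\qquad L=cn\tau,$$
so that $nm=g^q/4$. All instructions below have distinct operations.

A *gadget* has one block for each vertex $i$, and these are visited in order. The block for $i$ has $m$ safe instructions without operands, and a safe test that reads all of them. It has $g$ equally likely successors. Each successor writes a register $r_i$ with a safe instruction, executes an unsafe test, and moves on; neither of these instructions has operands.

The gadget ends with a block containing, for each edge $e$, a safe instruction that reads the registers $r_i$ with $i\in e$. The test of this block is unsafe, and reads all these results with delay $L$. All other delays are zero. The instruction for $e$ creates one of $g^q$ equally likely jobs, which we call its *variants*.

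The program has $c$ stages in series, followed by an empty exit. Each stage is a switch, with an unsafe test, leading to one of $n$ equally likely private copies of the gadget. For fixed $c$ the program has polynomial size.

Suppose that there is a cover of size at most $\tau$. For each of the $cn$ copies, spend at most $\tau$ steps on the instructions that feed the tests of the cover vertices. Spend one step on those tests and on all $ng$ instructions that write the registers $r_i$. Every edge now has at most $g^{q-1}$ possible variants, and one more step computes them all. This takes at most $L+2cn\le3L$ steps in total. Wait $L$ steps, and then follow the run, which takes at most $3n+2\le5n$ steps per stage. Hence $\mathrm{OPT}\le9L$.

Suppose instead that every cover has size at least $c\tau$, and consider any schedule. Call a copy *prepared* if at least $c\tau m$ of its jobs are started before the switch of its stage completes. Let $Z$ be the total number of prepared copies. Since at most $mT$ jobs are started, $Z\le T/(c\tau)$.

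Condition on everything that the schedule has done before a switch completes. The switch chooses a uniformly random copy. If that copy is not prepared, fewer than $c\tau$ of its vertex tests have been started. So there is an edge $e$ none of whose vertex tests has been started, and the required variant of $e$ is still uniformly distributed. Fewer than $nm=g^q/4$ variants have been started. With probability at least $3/4$, the required one is not among them, and the stage lasts at least $L$ more steps.

The stages occupy disjoint time intervals, because the switches are unsafe. Therefore
$$E[T]\ge\frac34L\Big(c-\frac{E[Z]}n\Big)\ge\frac34\big(cL-E[T]\big),$$
and $\mathrm{OPT}\ge3cL/7$. The two cases differ by a factor of at least $c/21$, and $c$ is arbitrary. □

## 6 Conclusions

When branches are Markovian and are resolved in order, speculative scheduling can be approximated within a constant, and a fixed table at each block suffices. We do not know the best constant. A program with a single nonempty block is an instance of makespan scheduling with precedence constraints, for which Svensson [19] rules out ratios below 2 under a variant of the Unique Games Conjecture. It would be interesting to know whether branches make the threshold strictly larger than 2.

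For general graphs our output is a table together with a greedy scheduler. Expanding it into fixed code can take exponential space, and approximation under a bound on code size or on the number of registers remains open. We also leave open whether the dependence of the running time on $B$ and $H$ can be made polylogarithmic.

## References

[1] R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 2:198–203, 1981.

[2] R. Castañeda Lozano and C. Schulte. Survey on combinatorial register allocation and instruction scheduling. *ACM Computing Surveys*, 52(3), 2019. arXiv:1409.7628.

[3] C. Chekuri, R. Johnson, R. Motwani, B.K. Natarajan, B.R. Rau, and M. Schlansker. Profile-driven instruction level parallel scheduling with applications to super blocks. In *Proceedings of MICRO-29*, 58–67, 1996.

[4] C. Chekuri, R. Motwani, B. Natarajan, and C. Stein. Approximation techniques for average completion time scheduling. *SIAM Journal on Computing*, 31:146–166, 2001.

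[5] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34:1129–1146, 2005.

[6] J.A. Fisher. Trace scheduling: A technique for global microcode compaction. *IEEE Transactions on Computers*, 30:478–490, 1981.

[7] F. Gasperoni and U. Schwiegelshohn. List scheduling in the presence of branches: A theoretical evaluation. *Theoretical Computer Science*, 196:347–363, 1998.

[8] M.X. Goemans. Improved approximation algorithms for scheduling with release dates. In *Proceedings of the 8th ACM-SIAM Symposium on Discrete Algorithms*, 591–598, 1997.

[9] R.L. Graham. Bounds on multiprocessing timing anomalies. *SIAM Journal on Applied Mathematics*, 17:416–429, 1969.

[10] A. Gupta, M. Pál, R. Ravi, and A. Sinha. Boosted sampling: Approximation algorithms for stochastic optimization. In *Proceedings of the 36th ACM Symposium on Theory of Computing*, 417–426, 2004.

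[11] W.A. Havanki, S. Banerjia, and T.M. Conte. Treegion scheduling for wide issue processors. In *Proceedings of HPCA-4*, 266–276, 1998.

[12] W.W. Hwu et al. The superblock: An effective technique for VLIW and superscalar compilation. *Journal of Supercomputing*, 7:229–248, 1993.

[13] S. Li. Scheduling to minimize total weighted completion time via time-indexed linear programming relaxations. *SIAM Journal on Computing*, 49(4), 2020. arXiv:1707.08039.

[14] A. Marchetti-Spaccamela, N. Megow, J. Schlöter, M. Skutella, and L. Stougie. On the complexity of conditional DAG scheduling in multiprocessor systems. In *Proceedings of IPDPS*, 2020.

[15] A. Munier, M. Queyranne, and A.S. Schulz. Approximation bounds for a general class of precedence constrained parallel machine scheduling problems. In *Integer Programming and Combinatorial Optimization*, LNCS 1412, 367–382, 1998.

[16] C. Phillips, C. Stein, and J. Wein. Scheduling jobs that arrive over time. In *Proceedings of the Fourth Workshop on Algorithms and Data Structures*, 86–97, 1995.

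[17] U. Schwiegelshohn, F. Gasperoni, and K. Ebcioğlu. On optimal parallelization of arbitrary loops. *Journal of Parallel and Distributed Computing*, 11:130–134, 1991.

[18] M. Skutella. Approximation algorithms for the discrete time-cost tradeoff problem. *Mathematics of Operations Research*, 23:909–929, 1998.

[19] O. Svensson. Hardness of precedence constrained scheduling on identical machines. *SIAM Journal on Computing*, 40:1258–1274, 2011.

[20] C. Swamy and D.B. Shmoys. Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM Journal on Computing*, 41:975–1004, 2012.

[21] A.K. Uht and V. Sindagi. Disjoint eager execution: An optimal form of speculative execution. In *Proceedings of MICRO-28*, 313–325, 1995.
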